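# Scan Order and Slow Mixing of the Pairwise Gibbs Sampler for Bayesian Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a simplex constraint, a Gibbs sampler has to move two weights at a time. The synthetic control sampler of Xu and Zhou (2025) does this by looping over all pairs of donors in lexicographic order. Every donor meets every other donor in each sweep, so successive sweeps might be expected to be almost independent. We show that the order of the loop makes them strongly dependent. For a class of targets that includes every exchangeable posterior, we diagonalize the sweep exactly on linear statistics. With $n$ exchangeable donors the nonzero eigenvalues are $(-1)^k\cos^n(k\pi/n)$, so mixing takes at least order $n$ sweeps. In this case no order of the pairs has a relaxation time for linear statistics more than about five times longer, while a randomly shuffled order makes their correlations exponentially small after one sweep. Under a factor model with i.i.d. loadings, the gap of the lexicographic sweep is still $1/n$ up to logarithms. We also show that the slowdown occurs in the regime where the posterior is selection consistent.

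*Keywords:* factor model; Gauss–Seidel iteration; simplex constraint; spike-and-slab prior; systematic scan.

## 1 Introduction

### 1.1 Background on Pairwise Gibbs Sampling

A synthetic control is a convex combination of untreated units, called donors, chosen to track a treated unit. Xu and Zhou (2025) proposed a Bayesian version, BVS-SS, that places a spike-and-slab prior on a weight vector $\mu$ in the simplex. Any one weight is determined by the others, so their sampler redraws two weights at a time. It visits the pairs in the order
$$(1,2),(1,3),\dots,(1,N),(2,3),\dots,(N-1,N).$$
A coordinatewise sampler has only the labels of the coordinates to choose. A pairwise sampler also has to arrange the pairs, and this choice remains even when all donors are exchangeable. We ask what the double loop costs.

The existing theory of pairwise samplers on the simplex concerns randomly selected pairs. For the uniform distribution with $n$ weights, Smith (2014) proved mixing in order $n\log n$ updates, a vanishing fraction of one sweep. If only neighbouring labels may interact, order $n^3\log n$ updates are needed (Caputo, Labbé and Lacoin, 2020). General interaction graphs are treated by Caputo, Quattropani and Sau (2026) and Chen et al. (2026). The double loop uses the complete graph, which suggests that it belongs with the fast case.

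Systematic scans can be polynomially slower than random scans. Examples were given by Roberts and Rosenthal (2015) and He et al. (2016), and for coordinate descent by Sun and Ye (2021) and Lee and Wright (2019). These examples involve strongly dependent coordinates. General comparisons between scans (Gaitonde and Mossel, 2024; Kwon, 2026) do not say whether a particular order is slow. For uncorrelated donors, the bound of Gaitonde and Mossel gives a contraction factor $1-c/n^3$ per sweep. The Gauss–Seidel estimates of Oswald and Zhou (2017) give $1-c/(n\log^2n)$ for a fixed order and $1-c/n$ for a shuffled one. We know of no earlier result showing that the lexicographic pair scan is slow.

### 1.2 Overview of this Work

We show that the double loop behaves like a nearest-neighbour sampler, even for the uniform distribution on the simplex. The mechanism is the following. If updates of disjoint pairs commute, the pair $(i,j)$ may be regarded as updated at time $i+j$. The travelling wave $i\mapsto\cos\{\pi(2i-t)/n\}$ takes equal values at $i$ and $j$ when $t=i+j$. An imbalance of this shape is therefore averaged only between donors whose values nearly agree already, and it survives the sweep.

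Section 2 describes the sampler. In Section 3, Theorem 1 gives the exact spectrum of the sweep for arbitrary donor variances. Theorem 2 shows that every order contracts squared norms by at least the factor $1-2/n$, and that a shuffled order contracts exponentially in $n$. Theorem 3 treats factor models, where updates no longer commute and the exact solution is lost. Theorem 4 transfers these results to the BVS-SS posterior with sampled data. Section 4 gives numerical values, and Section 5 discusses what remains open. Proofs are in the appendix.

Several ingredients are borrowed. The link between Gaussian Gibbs sampling and Gauss–Seidel iteration is classical (Roberts and Sahu, 1997). Reordering pairs by $i+j$ is a standard device for cyclic Jacobi methods (Hansen, 1963; Shroff and Schreiber, 1989). For equal variances, one sweep is the mean of a random pipe dream permutation, up to reversal of the labels. The $\sqrt n$ displacements of these permutations were studied by Morales et al. (2024) and Defant (2024). The proof of Theorem 3 adapts the corrector method from homogenization theory, and that of Theorem 4 uses the orthogonal error decomposition for noisy Kaczmarz iterations (Needell, 2010).

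## 2 The Sampler and Its Sweep Matrix

### 2.1 Model and Algorithm

Let $y\in\mathbb R^M$ and $X\in\mathbb R^{M\times N}$. In BVS-SS, the indicators $\gamma_i$ are independent Bernoulli($\theta$) variables. The selected weights $\mu_\gamma$ are symmetric Dirichlet($\alpha$), the other weights vanish, and $\tau,\phi$ have Gamma priors. After the regression coefficients are integrated out,
$$y\mid\mu,\tau,\phi\sim \mathcal N\big(X\mu,\ \phi^{-1}(I+\tau X_\gamma X_\gamma^\top)\big).\tag{1}$$
The case $\tau=0$ is the hard simplex constraint. Write $\nu$ for the posterior.

A *sweep* redraws $(\mu_i,\mu_j)$ from $\nu(\cdot\mid\mu_{-(i,j)},\tau,\phi)$ once for every pair $i<j$, in a given order. It then updates $(\tau,\phi)$ by a $\nu$-invariant step that leaves $\mu$ fixed. Algorithm 1 of Xu and Zhou (2025) uses the lexicographic order.

### 2.2 Autocorrelation of Linear Statistics

Let $H=\{x\in\mathbb R^n:\sum_ix_i=0\}$ with $n\ge3$. For a positive definite matrix $Q$, put $\langle x,x'\rangle_Q=x^\top Qx'$ and
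$$G_{ij}x=x-\frac{d^\top Qx}{d^\top Qd}\,d,\qquad d=e_i-e_j.$$
Each $G_{ij}$ is an orthogonal projection of $(H,\langle\cdot,\cdot\rangle_Q)$. The *sweep matrix* $G$ applies these projections in the order of the scan. We call $1-\|G\|_Q$ its *gap*. For nonconstant $a\in\mathbb R^n$, define $x_a\in H$ by $\langle x_a,x\rangle_Q=a^\top x$ for all $x\in H$, and set
$$\rho_Q(a,t)=\frac{\langle x_a,G^tx_a\rangle_Q}{\|x_a\|_Q^2}.$$

Suppose the target is Gaussian on $\{\sum_i\mu_i=1\}$ with precision proportional to $Q$. Then $G_{ij}$ maps the centred state to its conditional mean after the update. Hence $\rho_Q(a,t)$ is the stationary lag-$t$ autocorrelation of $a^\top\mu$, and $\|G\|_Q$ is the largest correlation between linear statistics of consecutive sweeps.

The same formulas are exact for some non-Gaussian targets. Let $\xi=\mu-\mathbb E_\nu\mu$, and let $p$ be a probability vector with positive entries. We say that $\nu$ *splits in proportion to $p$* if
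$$\mathbb E_\nu[\xi_i\mid\mu_{-(i,j)},\tau,\phi]=\frac{p_i}{p_i+p_j}(\xi_i+\xi_j)\qquad\text{for all }i\ne j.\tag{2}$$
Two BVS-SS posteriors have this property, with $n=N$.

* **Exchangeable donors.** Suppose that $X^\top X$ and $X^\top y$ are invariant under relabelling. The likelihood (1) depends on $X$ only through these quantities, so $\nu$ is exchangeable and $p_i=1/N$. This holds for all hyperparameters, with $\gamma,\tau,\phi$ all unknown.
* **Selection of one donor.** For arbitrary data, fix $(\tau,\phi)$ and restrict to $|\gamma|=1$. Then $p_i$ is the posterior probability of donor $i$. Every function of the state is linear in this case.

**Lemma 1.** *Let $\nu$ be a target on the simplex that satisfies (2) and under which $\mu$ is not constant. Put $Q=\operatorname{diag}(1/p_i)$. For every order, the stationary lag-$t$ autocorrelation of $a^\top\mu$ is $\rho_Q(a,t)$. If $\lambda$ is a real eigenvalue of $G$, the worst-case total variation distance from $\nu$ after $t$ sweeps is at least $|\lambda|^t/2$.*

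*Proof.* See Appendix S1.

## 3 Theoretical Results

### 3.1 Exact Spectrum of the Lexicographic Sweep

For each integer $1\le k<n/2$, let $\omega_k$ be the unique positive solution of
$$\sum_{i=1}^n\arctan(\omega_kp_i)=k\pi.$$
With $\mathrm i=\sqrt{-1}$, define
$$\lambda_k=(-1)^k\prod_{i=1}^n(1+\omega_k^2p_i^2)^{-1/2},\qquad a^{(k)}_j=\operatorname{Re}\prod_{l\le j}(1-\mathrm i\omega_kp_l)^{-1}.\tag{3}$$

**Theorem 1.** *Let $Q=\operatorname{diag}(1/p_i)$ and use the lexicographic order. The nonzero eigenvalues of $G$ on $H$ are exactly the $\lambda_k$, $1\le k<n/2$. They are simple, and $\rho_Q(a^{(k)},t)=\lambda_k^t$. For fixed $k$, as $\sum_ip_i^2\to0$,*
$$\omega_k\to k\pi,\qquad-\log|\lambda_k|\sim\frac{k^2\pi^2}{2}\sum_ip_i^2.$$
*If $p_i=1/n$, then $\lambda_k=(-1)^k\cos^n(k\pi/n)$.*

*Proof.* See Appendix S1.

The relaxation time $-1/\log|\lambda_1|$ is thus asymptotically $2/\pi^2$ times the effective number of donors, $1/\sum_ip_i^2$. The eigenvalues are symmetric functions of $p$, so no relabelling of the donors changes them. Combining Theorem 1 with Lemma 1 gives the following.

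**Corollary 1.** *For $N\ge3$ exchangeable donors and any hyperparameters, the worst-case total variation distance of the lexicographic BVS-SS sampler after $t$ sweeps is at least $\frac12\cos^{Nt}(\pi/N)$.*

Mixing therefore takes at least order $N^3$ pair updates. The same bound holds for the uniform distribution on the simplex, for which random pairs need only order $N\log N$.

### 3.2 Comparison with Other Orders

Define the pairwise condition number
$$\chi(Q)=\frac{\max_{i<j}\|e_i-e_j\|_Q^2}{2\min_{x\in H,\ \|x\|_2=1}\|x\|_Q^2}\ \ge1.$$

**Theorem 2.**

*(i) If $Q$ is diagonal, every order of the pairs satisfies $\|G\|_Q^2\le1-2/n$.*

*(ii) For any $Q$, a uniformly random order of the pairs satisfies*
$$\mathbb E\|G\|_Q^2\le n^2\exp\Big\{-\frac{n-1}{32\chi(Q)}\Big\}.$$

*Proof.* See Appendix S2.

For exchangeable donors, part (i) bounds the relaxation time of every sweep matrix by $n$. The lexicographic value is asymptotically $2n/\pi^2$, within a factor $\pi^2/2$ of the worst possible. Part (ii) supplies a remedy at no extra cost per sweep: shuffle the list of pairs once, before running the sampler.

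### 3.3 Factor Models

Donor outcomes are usually modelled through common factors. Let
$$Q=\operatorname{diag}(1/v_i)+\Lambda\Lambda^\top,\tag{4}$$
where $v_i$ is the idiosyncratic precision of donor $i$ and the row $\Lambda_i\in\mathbb R^r$ holds its loadings. We assume that the pairs $(v_i,\Lambda_i)$ are i.i.d. from a fixed distribution under which $v_i$, $1/v_i$ and $\Lambda_i$ are bounded. Let $a^{(k)}$ and $\lambda_k$ be given by (3) with $p_i=v_i/\sum_lv_l$.

Unless the loadings are constant, the factor term has norm of order $n$ on $H$. It is therefore not a small perturbation of the diagonal term. Nevertheless $\chi(Q)$ is bounded, so a shuffled sweep still contracts exponentially.

**Theorem 3.** *Under (4), use the lexicographic order and fix $k\ge1$ and $\varepsilon>0$. There are constants $c,C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
$$\frac{c}{n\log^2n}\le1-\|G\|_Q\le\frac{C\log^4n}{n}$$
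*and*
$$|\rho_Q(a^{(k)},t)-\lambda_k^t|\le\frac{Ct\log^2n}{\sqrt n}\qquad\text{for all }t\ge1.$$

*Proof sketch.* We index the updates by the triangle $\{h<j\}$ and compare the true trajectory with the exact solution behind Theorem 1. The factors produce a forcing term proportional to $\Lambda_h-\Lambda_j$, whose two parts are constant along rows and along columns. A corrector built from partial sums of the loadings replaces this term by an array with uncorrelated entries. In two dimensions, such an array has only a logarithmically large negative Sobolev norm. The energy dissipated by the projections controls the gradient of the error, which closes the estimate. The full proof is in Appendix S3.

### 3.4 The Posterior under Selection Consistency

We now fix $\tau=0$ and $\alpha=1$, as in the consistency theory of Xu and Zhou (2025). The prior on $\gamma$ is arbitrary, and $\phi\mid\gamma$ has a Gamma prior. Let $\gamma^*$ be the true model and $n=|\gamma^*|$. Number the donors in $\gamma^*$ in their original order, and put $\hat Q=X_{\gamma^*}^\top X_{\gamma^*}/M$.

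Given $\gamma=\gamma^*$, the posterior is a normal-Gamma distribution truncated to nonnegative weights. Let $\nu_0$ be this distribution without the truncation. As $M\to\infty$, we assume the following for a population matrix $Q$. If $Q$ is random, we condition on it.

* **(B1)** The diagonal of $Q$ is bounded, and $\mathbb E\{x^\top(\hat Q-Q)x'\}^2\le CM^{-1}\|x\|_Q^2\|x'\|_Q^2$ for all $x,x'\in H$.
* **(B2)** $\|\nu-\nu_0\|_{\rm TV}=o_p((NM)^{-2})$, and $\mathbb E_{\nu_0}[1/\phi]$ is bounded away from zero in probability.

The moment bound in (B1) holds with $C=2$ for independent $\mathcal N(0,Q)$ rows. Assumption (B2) asks for selection consistency at a polynomial rate, with the true weights well inside their face.

Call $a\in\mathbb R^n$ a *contrast* if it has entries of both signs. Let $\hat\rho(a,t)$ be the stationary lag-$t$ autocorrelation of $a^\top\mu_{\gamma^*}$ under the full sampler on all $N$ donors.

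**Theorem 4.** *Assume (B1) and (B2). Let the order of the pairs and the contrast $a$ be independent of the data. If $t\ge1$ and $tn^2=o(M)$, then*
$$\hat\rho(a,t)=\rho_Q(a,t)+o_p(1),$$
*where $\rho_Q$ uses the order induced on the pairs within $\gamma^*$.*

*Proof.* See Appendix S4.

Theorems 1–4 together give our main statistical conclusion.

**Corollary 2.** *Assume (B1), (B2), $n\to\infty$ and $n^3=o(M)$, and fix $k\ge1$. The following limits hold in probability.*

*(i) If $Q=I$ and $t/n\to u\in[0,\infty)$, the lexicographic sampler satisfies $(-1)^{kt}\hat\rho(a^{(k)},t)\to e^{-k^2\pi^2u/2}$.*

*(ii) Under (4), it satisfies $(-1)^{kt}\hat\rho(a^{(k)},t)\to1$ whenever $t=o(\sqrt n/\log^2n)$.*

*(iii) In both cases, a uniformly shuffled order gives $\hat\rho(a,1)\to0$ for every sequence of contrasts.*

These hypotheses are compatible with the original theory. Theorem 2 of Xu and Zhou (2025) uses a modified prior with model size at most $L$. Under their Assumptions (A1)–(A5) with sufficiently large constants, it states that $\nu(\gamma=\gamma^*)\ge1-c_3N^{-c_4L}$ with probability at least $1-c_1N^{-c_2}$. Those assumptions include $y\sim\mathcal N(X\mu^*,\sigma^2I)$ with $\mu^*$ in the simplex, and
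$$n\le L\wedge\sqrt{L\log N},\qquad \min_{j\in\gamma^*}\mu_j^*\ge c\sigma\sqrt{\frac{L\log N}{M}},\qquad M\ge cnL\log N.\tag{5}$$

**Proposition 1.** *Let $X$ have independent standard Gaussian entries, with columns then rescaled to length $\sqrt M$. Suppose that the hypotheses of the theorem just quoted hold with probability tending to one. Suppose also that $\sigma$ is fixed, $M\le N^C$, $n\to\infty$ and $n^2=o(L\log N)$. Then (B1) and (B2) hold with $Q=I$, and $n^3=o(M)$.*

*Proof.* See Appendix S4.

## 4 Numerical Examples

Table 1 evaluates the exact formulas for exchangeable donors. The last column is the autocorrelation of any linear statistic after $\binom n2$ independently drawn pairs. It equals $\{1-1/(n-1)\}^{n(n-1)/2}$, because the average of the $G_{ij}$ on $H$ is $\{1-1/(n-1)\}I$.

| $n$ | $\lambda_1$ | $\lambda_2$ | random pairs |
|---|---|---|---|
| 10 | −0.605 | 0.120 | $5\times10^{-3}$ |
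| 20 | −0.781 | 0.367 | $3\times10^{-5}$ |
| 50 | −0.906 | 0.673 | $1\times10^{-11}$ |
| 87 | −0.945 | 0.797 | $1\times10^{-19}$ |

*Table 1: Autocorrelation after one sweep.*

Odd modes alternate in sign. They delay convergence but do not harm Monte Carlo averages of linear statistics. Even modes do harm them: the integrated autocorrelation time for $a^{(2)}$ is $(1+\lambda_2)/(1-\lambda_2)\sim n/\pi^2$.

The slow modes vary smoothly with the donor label, so the effect on a treatment effect estimate depends on how the donors are listed. If the coefficients of a linear statistic are randomly permuted, its expected lag-$t$ autocorrelation is $\operatorname{tr}(G^t)/(n-1)$. Its expected integrated autocorrelation time is then
$$1+\frac2{n-1}\sum_k\frac{\lambda_k}{1-\lambda_k}\ \longrightarrow\ 1+\sum_{k=2,4,\dots}\frac4{\pi^2k^2}=\frac76.$$
The limit follows by dominated convergence from $|\lambda_k|\le e^{-k^2\pi^2/(2n)}$. Diagnostics based on a generic statistic can therefore look satisfactory while the chain is far from mixed.

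## 5 Conclusion and Future Directions

The lexicographic double loop slows the pairwise Gibbs sampler even when there is no collinearity. For exchangeable donors, its slowest linear statistic decays at a rate about $n^2/\pi^2$ times smaller than under random pairs. The effect is mild when few donors carry weight and grows with their number. Shuffling the pairs removes it, whereas shuffling the donors does not.

Three questions remain. First, under a factor model we determine the gap up to logarithms, but we prove persistence of autocorrelation only for about $\sqrt n$ sweeps, and (B2) is assumed there. Second, our upper bounds concern linear statistics, so they do not establish fast total variation mixing across spike-and-slab models. Third, we do not know whether the lexicographic order is exactly the slowest for exchangeable donors.

## APPENDIX

Throughout, $c$ and $C$ are positive constants that may change from line to line.

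## S1 Proofs of Lemma 1 and Theorem 1

For $Q=\operatorname{diag}(1/p_i)$, call $T_i=x_i/p_i$ the *value* of donor $i$. The map $G_{ij}$ replaces both $T_i$ and $T_j$ by $(p_iT_i+p_jT_j)/(p_i+p_j)$.

**Proof of Lemma 1.** By (2), the conditional mean of $\xi^{(t)}$ given the initial state is $G^t\xi^{(0)}$. Let $\Sigma=\operatorname{Cov}_\nu(\mu)$. Multiplying (2) by $\xi_l$ with $l\ne i,j$ and taking expectations gives $\Sigma_{il}/p_i=\Sigma_{jl}/p_j$. Thus $\Sigma_{il}/(p_ip_l)$ is the same for all $i\ne l$. The rows of $\Sigma$ sum to zero, so $\Sigma=c(\operatorname{diag}(p)-pp^\top)$ with $c>0$. Hence $\Sigma a=cx_a$, and the lag-$t$ autocovariance is $a^\top G^t\Sigma a=c\langle x_a,G^tx_a\rangle_Q$.

Next take a nonzero linear functional $f$ on $H$ with $f\circ G=\lambda f$. The variable $f(\xi)$ is bounded, centred and nondegenerate, and its conditional mean after $t$ sweeps is $\lambda^tf(\xi^{(0)})$. If $d(t)$ denotes the worst-case total variation distance, it follows that $|\lambda|^t\|f(\xi)\|_\infty\le2d(t)\|f(\xi)\|_\infty$. ∎

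**Proof of Theorem 1.** Fix $k$ and write $\omega=\omega_k$ and $a=a^{(k)}$. Define
$$W_j=\prod_{l\le j}(1-\mathrm i\omega p_l)^{-1},\qquad u(h,j)=\operatorname{Re}(W_h\overline{W_j}),\qquad0\le h,j\le n.$$
The array $u$ is symmetric. Since $W_0=1$ and $W_n=\lambda_k$, we have $u(j,0)=a_j$ and $u(j,n)=\lambda_ka_j$. From $W_{j-1}=(1-\mathrm i\omega p_j)W_j$ we obtain
$$\begin{aligned}u(h,j)-u(h,j-1)&=\omega p_j\operatorname{Im}(W_h\overline{W_j}),\\ u(h,j)-u(h-1,j)&=-\omega p_h\operatorname{Im}(W_h\overline{W_j}).\end{aligned}\tag{S1}$$
It follows that $u(h,h)=u(h,h-1)$ and
$$(p_h+p_j)\,u(h,j)=p_h\,u(h,j-1)+p_j\,u(j,h-1).\tag{S2}$$

Start the sweep from the values $T_j=a_j$. Each donor meets its partners in increasing order. By (S2) and induction on the steps, donor $h$ has value $u(h,j)$ once it has met exactly its partners with labels at most $j$. The identity $u(h,h)=u(h,h-1)$ accounts for the donor skipping itself. The final values are therefore $\lambda_ka_h$.

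The sum $\sum_hp_hT_h$ is conserved and $\lambda_k\ne1$, so $\sum_hp_ha_h=0$. Also $a_1>0$. Hence $a$ is a contrast, $x_a=(p_ha_h)_h$, and $Gx_a=\lambda_kx_a$.

The numbers $|\lambda_k|$ strictly decrease in $k$, so we have found $\lceil n/2\rceil-1$ distinct nonzero eigenvalues. To see that there are no others, sort the pairs by $h+j$. This preserves the relative order of any two pairs that share a donor. Projections for disjoint pairs commute, so $G$ is unchanged. The $\lfloor n/2\rfloor$ pairs with $h+j=n+1$ are disjoint and now consecutive. Their product has rank $n-1-\lfloor n/2\rfloor=\lceil n/2\rceil-1$ on $H$, and this bounds the rank of $G$.

Finally, $0\le\omega-\sum_i\arctan(\omega p_i)\le\omega^3\sum_ip_i^3/3$ for every $\omega>0$. This gives $\omega_k\to k\pi$, and expanding the logarithm in (3) gives the asymptotic formula. For equal weights, $\omega_k=n\tan(k\pi/n)$. ∎

## S2 Proof of Theorem 2

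**Part (i).** Rescale so that $Q=\operatorname{diag}(1/p_i)$ with $\sum_ip_i=1$. Fix $x\in H$, and let $T_i$ and $T_i'$ be the values of donor $i$ before and after the sweep. Let $I_i$ be the smallest interval containing all values that donor $i$ takes during the sweep.

Any two donors share a value just after they meet. The intervals therefore intersect pairwise, and so they have a common point $c_0$. Donor $i$ travels a total distance of at least $|T_i-c_0|+|T_i'-c_0|$ in $n-1$ steps. By Cauchy–Schwarz, its squared increments sum to at least
$$\frac{(T_i-c_0)^2+(T_i'-c_0)^2}{n-1}.$$

Each step is an orthogonal projection, so $\|x\|_Q^2-\|Gx\|_Q^2$ is the $p$-weighted sum of all squared increments. Since $\sum_ip_iT_i=\sum_ip_iT_i'=0$, we get
$$(n-1)\big(\|x\|_Q^2-\|Gx\|_Q^2\big)\ge\|x\|_Q^2+\|Gx\|_Q^2.$$
Rearranging proves (i).

**Part (ii).** Rescale so that the minimum in the definition of $\chi=\chi(Q)$ equals one. For a current state $x\in H$, let $g$ be the Euclidean projection of $Qx$ onto $H$. Then $\|x\|_Q^2=g^\top x\le\|g\|_2\|x\|_Q$, so $\|g\|_2\ge\|x\|_Q$. Updating $(i,j)$ lowers $\|x\|_Q^2$ by at least $(g_i-g_j)^2/(2\chi)$.

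The sum of $(g_i-g_j)^2$ over all pairs is $n\|g\|_2^2$. If no donor has been used more than $n/4$ times, the pairs already used contribute at most $n\|g\|_2^2/2$. The next pair is uniform among at most $n^2/2$ remaining pairs. In that case the next step multiplies $\|x\|_Q^2$ by at most $1-1/(2\chi n)$ in conditional expectation.

Let $m=\lceil n(n-1)/16\rceil$. The number of uses of a given donor in the first $m-1$ steps is hypergeometric, with $n-1$ draws and mean at most $(n-1)/8$. By the inequality of Hoeffding (1963) for sampling without replacement, it exceeds $n/4$ with probability at most $e^{-n/32}$. Norms never increase, so
$$\mathbb E\|Gx\|_Q^2\le\big(e^{-(n-1)/(32\chi)}+ne^{-n/32}\big)\|x\|_Q^2.$$
Summing over a $Q$-orthonormal basis of $H$ proves (ii). ∎

## S3 Proof of Theorem 3

### S3.1 Notation and High-probability Events

Translating all loadings by one vector does not change $Q$ as a form on $H$. We may therefore assume that $\mathbb E[v_1\Lambda_1]=0$, and that the support of $\Lambda_1$ spans $\mathbb R^r$. In $\mathbb R^{1+r}$, put
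$$e_0=(1,0),\quad q_i=(1,\Lambda_i),\quad b_i=(0,v_i\Lambda_i),\quad\Gamma_i=v_iq_iq_i^\top,\quad J=I-e_0e_0^\top.$$
The matrices $\mathbb E q_1q_1^\top$ and $\mathbb E\Gamma_1$ are then positive definite. Define
$$S_i=\sum_{l\le i}b_l,\qquad A=-(\mathbb Ev_1)(\mathbb E\Gamma_1)^{-1},\qquad A'=(\mathbb Ev_1)(\mathbb E\Gamma_1+J)^{-1},$$
$$Z(h,j)=(v_jI+\Gamma_jA)\,b_h+\{(\Gamma_h+J)A'-v_hI\}\,b_j.$$
All four factors in $Z$ are bounded and centred. Hence, for $h\ne j$, $Z(h,j)$ has conditional mean zero given either one of its two donors.

Let $\mathcal T=\{(h,j):1\le h<j\le n\}$. For an array $f$, write $\partial_1f(h,j)=f(h,j)-f(h-1,j)$ and $\partial_2f(h,j)=f(h,j)-f(h,j-1)$. Let $\|f\|_2$ be its $\ell^2$ norm on $\mathcal T$. Let $\|\nabla f\|_2$ be the $\ell^2$ norm of all differences between neighbours in $\mathcal T$.

The reflection $\tilde f(h,j)=f(h\wedge j,(h\vee j)+1)$ is defined on the square $\{1,\dots,n-1\}^2$. Passing from $f$ to $\tilde f$ at most doubles both squared norms.

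**Lemma S1.** *There are $c,C>0$ such that, for large $n$ and $m=\lceil C\log n\rceil$, the following hold with probability at least $1-\varepsilon$.*

* *(E1) $\max_i|S_i|\le C\sqrt n$.*
* *(E2) For every interval $\mathcal I$ of at least $m$ labels, the smallest eigenvalue of $\sum_{i\in\mathcal I}q_iq_i^\top$ is at least $c|\mathcal I|$.*
* *(E3) For every $h_0$ and every $f:\mathcal T\to\mathbb R^{1+r}$,*
$$\Big|\sum_{h\le h_0}\ \sum_{j\ge h+2}Z(h,j)^\top f(h,j)\Big|\le C\sqrt{\log n}\,\big(\|f\|_2+n\|\nabla f\|_2\big).$$

*Proof.* Doob's inequality gives (E1). Hoeffding's inequality, applied entrywise with a union bound over intervals, gives (E2).

For (E3), let $Z^{(l)}$ be the array on the square that equals $Z(h,j)$ at $(h,j-1)$ when $h\ge l$ and $j\ge h+2$, and is zero elsewhere. Let $\mathcal L$ be the graph Laplacian of the square, and put $\|Z\|_*^2=\langle Z,(I+n^2\mathcal L)^{-1}Z\rangle$.

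The eigenvalues of $\mathcal L$ are at least $c(k_1^2+k_2^2)/n^2$ for $0\le k_1,k_2\le n-2$. Distinct entries of $Z^{(1)}$ are uncorrelated. Therefore
$$\mathbb E\|Z^{(1)}\|_*^2\le C\operatorname{tr}(I+n^2\mathcal L)^{-1}\le C\log n.$$
As $l$ decreases, $Z^{(l)}$ is a martingale with respect to the donors with labels at least $l$. Doob's inequality gives $\max_l\|Z^{(l)}\|_*\le C\sqrt{\log n}$ with the required probability. The sum in (E3) equals $\langle Z^{(1)}-Z^{(h_0+1)},\tilde f\rangle$, and Cauchy–Schwarz completes the proof. ∎

We work on these events from now on. For any sequence $(f_i)$ on an interval of at least $m$ labels,
$$\sum_i|f_i|^2\le C\sum_i(q_i^\top f_i)^2+Cm^2\sum_i|f_i-f_{i-1}|^2.\tag{S3}$$
To see this, cut the interval into blocks with lengths between $m$ and $2m$. On each block, apply (E2) to the first value of $f$. Every other value in the block has squared distance from the first of at most $2m$ times the block's sum of squared increments. Summing over blocks gives (S3).

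### S3.2 Regularity along a Sweep

Give $\mathcal V=\mathbb R^n\times\mathbb R^r$ the norm $\|(x,z)\|^2=\sum_ix_i^2/v_i+|z|^2$. The map $x\mapsto(x,\Lambda^\top x)$ embeds $(H,\|\cdot\|_Q)$ isometrically as a subspace $\mathcal H$. Under this embedding, $G_{hj}$ is the restriction of the orthogonal projection onto
$$\mathcal V_{hj}=(e_h-e_j,\ \Lambda_h-\Lambda_j)^\perp.$$
A vector $(x,z)$ lies in $\mathcal V_{hj}$ exactly when there is a $\beta=(\zeta,-z)\in\mathbb R^{1+r}$ such that
$$x_h=v_hq_h^\top\beta,\qquad x_j=v_jq_j^\top\beta.$$
We call this unique $\beta$ the *field* of the vector.

A path in $\mathcal V$, indexed by the steps of one lexicographic sweep, is *admissible* if step $(h,j)$ changes only $x_h,x_j,z$ and ends in $\mathcal V_{hj}$. Let $\beta(h,j)$ be its field after that step. *Round $h$* consists of the steps $(h,j)$ with $j>h$. Let $\mathcal D$ be the sum of the squared step lengths. Let $\mathcal W$ be $\mathcal D$ plus the largest squared norm attained at the start of the path or at the end of a round.

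**Lemma S2.** *Every admissible path satisfies*
$$\|\nabla\beta\|_2^2\le Cm^2\mathcal D,\qquad\|\beta\|_2^2\le Cn\mathcal W,\qquad\sum_{h<n}|\beta(h,n)|^2\le Cm^4\mathcal W.$$

*Proof.* Let $\delta(h,j)$ be the length of step $(h,j)$, and put $\mathcal D_h=\sum_j\delta(h,j)^2$. During round $h$, the field is determined by $x_h$ and $z$. Between steps $(h-1,j)$ and $(h,j)$, the coordinate $x_j$ does not move. Hence, for differences within $\mathcal T$,
$$|\partial_2\beta(h,j)|\le C\delta(h,j),\qquad|q_j^\top\partial_1\beta(h,j)|\le C\delta(h,j).$$

If $n-h\ge m$, apply (S3) to $j\mapsto\partial_1\beta(h,j)$. This gives
$$\sum_j|\partial_1\beta(h,j)|^2\le Cm^2(\mathcal D_{h-1}+\mathcal D_h).$$
If $n-h<m$, steps $(h-1,j)$ and $(h,j)$ are fewer than $m$ steps apart. Both fields are determined by $x_j$ and $z$, so Cauchy–Schwarz gives the same bound. Summing over $h$ proves the first claim.

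The number $v_jq_j^\top\beta(h,j)$ is the coordinate $x_j$ at the end of round $h$. For $n-h\ge m$, (S3) therefore gives $\sum_j|\beta(h,j)|^2\le C(\mathcal W+m^2\mathcal D_h)$. Each of the fewer than $m$ remaining rows contributes at most $Cm(\mathcal W+m\mathcal D_h)$, by comparison with $\beta(h,n)$. Since $m^2\le n$ for large $n$, the second claim follows.

Finally, $v_hq_h^\top\beta(h,n)$ is the coordinate $x_h$ at the end of the sweep. Apply (S3) to $h\mapsto\beta(h,n)$ and use the first claim. ∎

### S3.3 Lower Bound on the Gap

Apply Lemma S2 to the projection path started from $x\in H$. For this path, $\mathcal D=\|x\|_Q^2-\|Gx\|_Q^2$. Let $\bar\beta$ be the mean of the reflected field $\tilde\beta$.

Compare the last entry of each row of the square with the other entries of that row, and then use the Poincaré inequality on the square. This gives
$$\sum_{h<n}|\beta(h,n)-\bar\beta|^2\le\frac Cn\|\tilde\beta-\bar\beta\|_2^2+Cn\|\nabla\beta\|_2^2\le Cnm^2\mathcal D.$$

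Let $\bar V\in\mathcal V$ be the vector that has field $\bar\beta$ for every pair. It lies in every $\mathcal V_{hj}$, so it is orthogonal to $\mathcal H$. The endpoint of the path lies in $\mathcal H$, and by the last display its squared distance from $\bar V$ is at most $Cnm^2\mathcal D$. Thus
$$\|Gx\|_Q^2\le Cnm^2\big(\|x\|_Q^2-\|Gx\|_Q^2\big),$$
which gives $1-\|G\|_Q\ge c/(n\log^2n)$.

### S3.4 Upper Bound on the Gap and Autocorrelation

Use $\omega,W,u,a$ from Appendix S1, and put
$$s(h,j)=\frac{\omega\operatorname{Im}(W_h\overline{W_j})}{\sum_lv_l}.$$
We have $p_i\le C/n$, $\omega\to k\pi$, $|W_i|\le1$ and $|W_i-W_{i-1}|\le C/n$. Together with (S1), these give
$$\partial_2u=v_js,\qquad\partial_1u=-v_hs,\qquad|s|\le\frac Cn,\qquad|\partial_1s|+|\partial_2s|\le\frac C{n^2}.\tag{S4}$$
They also show that $a$ has bounded total variation and that $a_i\ge1/2$ for $i\le cn$.

**The comparison path.** Define
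$$B(h,j)=u(h,j)e_0+s(h,j)(AS_h+A'S_j).$$
By (E1), the second term is $O(n^{-1/2})$. Let $Y$ be the admissible path with fields $B(h,j)$ that starts from $x_j=v_jq_j^\top B(0,j)$ and $z=0$.

Steps of $Y$ with $j\ge h+2$ have length $O(1/n)$. At a step $(h,h+1)$, the two $x$ coordinates change by $O(1/n)$ and $z$ changes by $O(n^{-1/2})$. The squared step lengths of $Y$ therefore sum to at most $C$.

Put $\bar Y=((v_ia_i)_i,0)$. The boundary values of $u$ give
$$\|Y_{\rm start}-\bar Y\|\le C,\qquad\|Y_{\rm end}-\lambda_k\bar Y\|\le C,\qquad\|\bar Y\|\ge c\sqrt n.\tag{S5}$$

**The true path.** Let $V$ be the projection path started from $(x_a,\Lambda^\top x_a)$. By the definition of $x_a$, this starting point is the orthogonal projection of $\bar Y$ onto $\mathcal H$.

Since $\sum_iv_ia_i=0$, summation by parts and (E1) give $|\sum_iv_ia_iq_i|=|\sum_ia_ib_i|\le C\sqrt n$. By (E2), there is a $g\in\mathbb R^n$ with $\sum_ig_iq_i=\sum_iv_ia_iq_i$ and $\|g\|_2\le C$. Then $\bar Y-(g,0)\in\mathcal H$, so
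$$\|V_{\rm start}-\bar Y\|\le C.\tag{S6}$$

**The error.** The path $\Delta=V-Y$ is admissible. From now on, $\beta,\mathcal D,\mathcal W$ refer to $\Delta$. Use superscripts $-$ and $+$ for the states before and after a step. Since $V^+-V^-$ is orthogonal to $\Delta^+$,
$$\|\Delta^+\|^2-\|\Delta^-\|^2+\|\Delta^+-\Delta^-\|^2=-2\langle\Delta^+,Y^+-Y^-\rangle.\tag{S7}$$
We bound the sum of the right-hand side up to the end of an arbitrary round.

At a step with $j\ge h+2$,
$$\langle\Delta^+,Y^+-Y^-\rangle=\beta^\top\{(\Gamma_h+J)\partial_2B+\Gamma_j\partial_1B\}.$$
By (S4), the term $ue_0$ contributes $s(v_jb_h-v_hb_j)$ to the braces. The second term of $B$ contributes $s\{(\Gamma_h+J)A'b_j+\Gamma_jAb_h\}+O(n^{-3/2})$. The braces therefore equal $sZ(h,j)+O(n^{-3/2})$.

Apply (E3) with $f=s\beta$, and use Cauchy–Schwarz for the remainder. By (S4) and Lemma S2, these steps contribute at most
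$$C\sqrt{\log n}\,\big(n^{-1}\|\beta\|_2+\|\nabla\beta\|_2\big)+Cn^{-1/2}\|\beta\|_2\le Cm^2\sqrt{\mathcal W}.$$

At the steps $(h,h+1)$, the $x$ coordinates contribute at most
$$\frac Cn\sum_h|\beta(h,h+1)|\le Cn^{-1/2}\|\beta\|_2\le C\sqrt{\mathcal W}.$$
The $z$ coordinate of $\Delta$ after such a step has norm at most $|\beta(h-1,n)|+\delta(h,h+1)$. For $h=1$, the first term is replaced by $\|\Delta_{\rm start}\|$. The $z$ increments of $Y$ are $O(n^{-1/2})$. By Cauchy–Schwarz and the last claim of Lemma S2, the $z$ coordinate contributes at most $Cm^2\sqrt{\mathcal W}$.

By (S5) and (S6), $\|\Delta_{\rm start}\|\le C$. Summing (S7) thus gives $\mathcal W\le C+Cm^2\sqrt{\mathcal W}$, and hence $\mathcal W\le C\log^4n$.

**Conclusion.** The squared step lengths of $V=Y+\Delta$ sum to at most $C\log^4n$. Together with (S5) and (S6), this yields
$$\|x_a\|_Q^2-\|Gx_a\|_Q^2\le C\log^4n,\qquad\|Gx_a-\lambda_kx_a\|_Q\le C\log^2n,\qquad\|x_a\|_Q\ge c\sqrt n.$$
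The first and third inequalities bound the gap from above. Since $G$ is a contraction, the second implies $\|G^tx_a-\lambda_k^tx_a\|_Q\le Ct\log^2n$. Dividing by $\|x_a\|_Q$ gives the autocorrelation bound. ∎

## S4 Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** *Step 1: from $Q$ to $\hat Q$.* In a $Q$-orthonormal basis of $H$, (B1) shows that $\hat Q-Q$ has expected squared Frobenius norm at most $Cn^2/M\to0$. The two norms on $H$ therefore agree up to a factor $1+o_p(1)$. The two versions of $x_a$ differ by $o_p(\|x_a\|_Q)$.

Run both projection sequences from the $Q$-version of $x_a$, and call their states $x_l$ and $\hat x_l$. Let $d_l$ be the direction of step $l$, and let $\hat G_l$ be the corresponding $\hat Q$-projection. Since $x_l-x_{l-1}$ is parallel to $d_l$,
$$x_l-\hat x_l=\hat G_l(x_{l-1}-\hat x_{l-1})+(I-\hat G_l)x_l.$$
The two terms are $\hat Q$-orthogonal, and $d_l^\top Qx_l=0$. After $t$ sweeps, the squared $\hat Q$-distance is therefore at most
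$$\sum_l\frac{\{d_l^\top(\hat Q-Q)x_l\}^2}{d_l^\top\hat Qd_l}=O_p\Big(\frac{tn^2}{M}\Big)\|x_a\|_Q^2.$$
Here (B1) applies because $x_l$ does not depend on the data. Hence $\rho_{\hat Q}(a,t)=\rho_Q(a,t)+o_p(1)$.

*Step 2: the sampler for $\nu_0$.* Under $\nu_0$, given $\phi$, the vector $\mu_{\gamma^*}$ is Gaussian with precision $\phi M\hat Q$. Its mean $\check\mu$ is the least-squares estimate under the sum constraint and does not depend on $\phi$. Updates involving a donor outside $\gamma^*$ do nothing. The stationary autocorrelation of $F=a^\top(\mu_{\gamma^*}-\check\mu)$ under this sampler is thus exactly $\rho_{\hat Q}(a,t)$.

Scale $a$ so that $\max_i|a_i|=1$. Some $d=e_i-e_j$ then has $a^\top d\ge1$, so
$$s_0^2:=\operatorname{Var}_{\nu_0}F\ge\frac{\mathbb E_{\nu_0}[1/\phi]}{M\,d^\top\hat Qd}.$$
By (B1) and (B2), $s_0^{-2}=O_p(M)$. The marginal law of $\phi$ is Gamma with shape at least $(M-n)/2\to\infty$, so $\mathbb E_{\nu_0}F^4\le Cs_0^4$.

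*Step 3: from $\nu_0$ to $\nu$.* Let $\eta=\|\nu-\nu_0\|_{\rm TV}$. If $\eta<1/2$, the symmetry of $\nu_0$ about $\check\mu$ forces $\check\mu$ to lie in the simplex. Then $|F|\le2$ under $\nu$.

For any Gibbs step, the total variation distance between the two conditional laws has $\nu$-average at most $2\eta$. We can therefore couple the two stationary samplers so that they agree for $t$ sweeps outside an event of probability
$$\eta'\le\Big\{1+2t\Big(\binom N2+1\Big)\Big\}\eta=o_p(1/M).$$
The first and second moments of $(F^{(0)},F^{(t)})/s_0$ under the two samplers then differ by at most $C(\eta'/s_0+\eta'/s_0^2+\sqrt{\eta'})=o_p(1)$. ∎

**Proof of Proposition 1.** The off-diagonal entries of $\hat Q$ are centred and have variance $1/M$. Entries for distinct pairs are uncorrelated, by sign symmetry of the columns. This gives (B1) with $C=2$. The last inequality in (5) and $n^2=o(L\log N)$ give $n^3=o(M)$. In particular, $\hat Q\succeq I/2$ with probability tending to one.

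Given $X$, the error $\check\mu-\mu^*_{\gamma^*}$ is centred Gaussian with coordinate variances at most $2\sigma^2/M$. Since $L\ge n\to\infty$, (5) gives $\min_i\check\mu_i\ge c\sigma\sqrt{L\log N/M}$ with probability tending to one. The residual sum of squares $R$ at $\check\mu$ has law $\sigma^2\chi^2_{M-n+1}$.

Under the modified prior of Xu and Zhou, $\phi$ has $\nu_0$-law Gamma with shape $(M+\kappa_1)/2$ and rate $(R+\kappa_2)/2$. Their Assumption (A3) gives $0<\kappa_1\le M$ and $0\le\kappa_2\le\sigma^2M/2$. With probability tending to one, it follows that $\mathbb E_{\nu_0}[1/\phi]\ge\sigma^2/4$ and $\nu_0\{\phi<1/(4\sigma^2)\}\le e^{-cM}$. A Gaussian tail bound and the quoted consistency theorem then give
$$\|\nu-\nu_0\|_{\rm TV}\le\nu(\gamma\ne\gamma^*)+\nu_0\big(\min_i\mu_i<0\big)\le c_3N^{-c_4L}+nN^{-cL}+e^{-cM}.$$
This is $o((NM)^{-2})$, because $L\to\infty$ and $cL\log N\le M\le N^C$. ∎
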